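# A double reweighting algorithm that recovers randomly oriented long groups from any matrix of large spark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized reweighting algorithm for group sparse recovery that needs no restricted isometry or incoherence. The matrix, the partition into $q$ groups of size at most $J$, the support and the group norms are arbitrary. The directions of the active groups are independent and uniformly random. Let $K$ be the total size of the active groups and $D=(1+\epsilon)K+O(\epsilon^{-3}\delta^{-1}q\log J)$. Suppose that active groups have size at least three, and that any groups of total size at most $D+J$ have linearly independent columns. Then one noiseless measurement vector yields exact recovery with probability $1-2\delta$. The arithmetic cost is polynomial in the dimensions and in the logarithms of the conditioning and the dynamic range. Thus, in the proportional regime, large constant group sizes bring every full spark matrix arbitrarily close to the counting limit of $K$ measurements. Under Gaussian noise of known variance $\sigma^2$, the prediction risk outside an event of probability $\delta$ is at most $(1+2\epsilon)\sigma^2D$ plus an arbitrarily small term, for every matrix. Under a lower bound on restricted singular values we also prove stability under entrywise Cauchy noise.

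## 1 Introduction

Group sparse recovery seeks $\bar x\in\mathbb R^n$ from $b=A\bar x+e\in\mathbb R^m$, when only a few of the blocks $\bar x_1,\dots,\bar x_q$ of a known partition are nonzero. Extending the scalar method of Sun and Pong [17], Nie, Tu, Ye and Sun [15] studied the model
$$
\min_x\ \sum_{i=1}^q\psi(\|x_i\|)\qquad\text{s.t.}\qquad\sum_{l=1}^m\phi\big((Ax-b)_l^2\big)\le\varrho, \tag{1}
$$
with concave $\psi$ and $\phi$. Their only assumption on $A$ is full row rank. Under a constraint qualification, they show that the cluster points of a double iteratively reweighted algorithm are stationary. In their experiments it recovers signals with Gaussian blocks. We ask whether reweighting can provably recover such signals under a rank condition alone.

The model (1) cannot do so. Suppose that two column blocks satisfy $A_2=A_1+tE$, that the other blocks span $\mathbb R^m$, and that $\bar x$ is supported on the first two groups. Replace $(\bar x_1,\bar x_2)$ by $(\bar x_1+\bar x_2,0)$ and correct the other groups by $O(t)$ to preserve $A\bar x$. For increasing, strictly concave $\psi$ with $\psi(0)=0$ and small $t$, this lowers the objective. Yet $A$ may have full spark, meaning that any $m$ columns are independent.

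Known efficient guarantees restrict the matrix or the form of the data.

- Convex and greedy methods use block coherence, restricted isometry or Gaussian matrices [7, 8, 16]. Conditions of this kind persist for random coefficients [9]. For Gaussian matrices and long groups, James–Stein message passing approaches the counting limit [5].
- For several measurement vectors, that is, for $A=A_0\otimes I_J$, subspace methods need only a spark condition, but they require $J$ to be at least the number of active groups [4, 13]. The guarantee of Wipf and Rao [19] for sparse Bayesian learning has the same requirement. A general block matrix provides no signal subspace or sample covariance.
- Chandrasekaran, Meka and Stavropoulos [2] treat arbitrary matrices and random supports. They bound the prediction error with a sample size polynomial in the sparsity.

For worst-case signals, general matrices give rise to computational barriers [1, 14, 20]. We work under the following assumption, in which $d_i$ is the size of group $i$ and $J\ge\max\{3,d_1,\dots,d_q\}$ is an integer.

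**Assumption 1.** (i) The matrix $A\ne0$ and the nonempty set $S\subseteq[q]$ are fixed. We have $\bar x_i=0$ for $i\notin S$, and
$$\bar x_i=\mu_i+a_iu_i\qquad(i\in S),$$
where $\mu_i\in\mathbb R^{d_i}$ and $a_i>0$ are fixed and the $u_i$ are independent and uniform on their unit spheres.

(ii) The algorithm does not know $S$, $\mu_i$ or $a_i$. It is given a number $K\ge\sum_{i\in S}d_i(1+\|\mu_i\|/a_i)$.

We put $M^2=\sum_{i\in S}(a_i+\|\mu_i\|)^2$. The main case is $\mu_i=0$. Then $M=\|\bar x\|$, and $K$ can be the total size of the active groups. By conditioning on the norms, this case covers blocks $N(0,s_i^2I)$ with arbitrary unknown variances. Such signals cannot be recovered when $m<K$.

For $\epsilon,\delta\in(0,\frac12]$, set
$$
D=(1+\epsilon)K+1000\,\epsilon^{-3}\delta^{-1}q\log J. \tag{2}
$$
Under Assumption 1, our contributions are as follows.

- **Exact recovery (Theorem 2).** Suppose that active groups have size at least three and that any groups of total size at most $D+J$ have independent columns. Then noiseless recovery takes polynomially many arithmetic operations and succeeds with probability $1-2\delta$. In particular, let $\mu_i=0$, let all groups have size $J\ge J_0(\theta,\delta)$, and let $A$ be any full spark matrix. Then $m\ge K+\theta n+J$ suffices.
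- **Oracle bounds for every matrix (Theorem 1).** We compute a weighted ridge estimate with at most $D$ degrees of freedom. Outside an event of probability $\delta$, and up to an arbitrarily small term, its mean squared residual is at most $(1+\epsilon)\|e\|^2$. Under Gaussian noise its prediction risk is, in the same sense, at most $(1+2\epsilon)\sigma^2D$. When $\mu_i=0$ and $K\gg q\log J$, this approaches the risk $\sigma^2K$ of least squares on $K$ known independent columns.
- **Heavy-tailed noise (Theorem 3).** If the relevant submatrices of $A$ have singular values at least some $\nu>0$, then reweighting the residuals as well gives an error bound in terms of $\|e\|_1/\sqrt m$ in place of $\|e\|$.

Three ingredients have known origins. The inner loop is a leverage score scaling in the spirit of [3, 10]. The outer loop is a sampled form of the fixed point rule of sparse Bayesian learning [18, 19]. Randomizing decisions to limit overfitting is the theme of adaptive data analysis [6]. The main new step is Proposition 1. Using a van Trees inequality [11], it shows that the weights cannot adapt much to the direction of an active group without selecting that group.

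Section 2 fixes notation and Section 3 presents the algorithm. Section 4 analyzes it, and Section 5 derives the recovery guarantees.

## 2 Notation and preliminaries

We write $A_i$ for the columns of group $i$, and $A_{\mathcal T}$ for those of a family $\mathcal T\subseteq[q]$. For an event $\Omega$, $\mathbb E[X;\Omega]$ means $\mathbb E[X1_\Omega]$. Costs count exact arithmetic operations and draws from finite distributions.

Fix $\lambda>0$. For weights $\gamma\in(0,1]^q$, define
$$
\Gamma=\operatorname{Diag}(\gamma_iI_{d_i}),\qquad \Sigma=\lambda I+A\Gamma A^T,\qquad \Pi=\Gamma^{1/2}A^T\Sigma^{-1}A\Gamma^{1/2}.
$$
Then $0\preceq\Pi\prec I$.

**Definition 1.** The *leverage* of group $i$ is $\ell_i=\operatorname{tr}\Pi_{ii}=\gamma_i\operatorname{tr}(A_i^T\Sigma^{-1}A_i)<d_i$. The number of *degrees of freedom* is $\operatorname{df}(\gamma)=\sum_i\ell_i=\operatorname{tr}(A\Gamma A^T\Sigma^{-1})$.

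If $A\Gamma A^T$ has $r$ eigenvalues that are at least $t\lambda$, then
$$
\operatorname{df}(\gamma)\ge rt/(1+t). \tag{3}
$$
The weighted ridge estimate is
$$
x(\gamma)=\operatorname*{arg\,min}_x\Big\{\|Ax-b\|^2+\lambda\sum_i\frac{\|x_i\|^2}{\gamma_i}\Big\}=\Gamma A^T\Sigma^{-1}b. \tag{4}
$$
Put $y=\Gamma^{-1/2}x(\gamma)$ and $\xi=\Gamma^{-1/2}\bar x$. Then
$$
y=\Pi\xi+\Gamma^{1/2}A^T\Sigma^{-1}e. \tag{5}
$$
At $x=x(\gamma)$, the optimality condition $A^T(b-Ax)=\lambda\Gamma^{-1}x$ gives
$$
G(\gamma):=\langle b-Ax,\,A(\bar x-x)\rangle=\lambda\big(\langle y,\xi\rangle-\|y\|^2\big). \tag{6}
$$

**Fact 1** (divergence theorem on the sphere). Let $u$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Let $f$ be smooth, with spherical gradient $\nabla f$. For every matrix $Q$ and vector $y_0$,
$$
\mathbb E\big[f(u)(\operatorname{tr}Q-u^TQu)\big]=\mathbb E\big\langle Qu+y_0,\ (d-1)f(u)u-\nabla f(u)\big\rangle .
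$$

## 3 Double reweighting algorithm

The outer loop shares a budget of leverage among the groups. The inner loop converts these shares into weights. Set
$$
\Delta=\frac{250\log J}{\epsilon^3\delta},\qquad R=\Big\lceil\frac{(1+\epsilon)K}{\Delta}\Big\rceil,\qquad N=\Big\lceil\frac{8R\log J}{\epsilon^2\delta}\Big\rceil .
$$

> **Algorithm 1** (outer reweighting).
>
> **Input:** $A$, $b$, $K$, $\epsilon$, $\delta$, $\lambda$ and $\sigma\ge0$. Set $v^0=0\in\mathbb R^q$.
>
> For $k=0,\dots,N-1$:
> 1. Set the targets $c_i^k=\min\{J,\lceil\Delta(2+v_i^k)\rceil\}$.
> 2. Compute $\gamma^k$ from $c^k$ by Algorithm 2. Compute $x^k=x(\gamma^k)$ and the corresponding $y^k$.
> 3. Draw $j\in[q]$ with probability $\|y_j^k\|^2/\|y^k\|^2$. Take any $j$ if $y^k=0$.
> 4. Add $1$ to entry $j$ of $v^k$, and multiply the vector by $R/(R+1)$ to obtain $v^{k+1}$.
>
> **Output:** the triple $(\hat x,\hat y,\hat\gamma)=(x^k,y^k,\gamma^k)$ that minimizes
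> $$\mathrm{Cr}_k=\|Ax^k-b\|^2+\tfrac{\epsilon\lambda}{4}\|y^k\|^2+2\sigma^2\operatorname{df}(\gamma^k).$$

**Remark 1.** The weights $\gamma^k$ depend on $b$ only through the word $w=(j_1,\dots,j_k)$ of indices drawn so far. The set $\mathcal W$ of weight vectors that words can produce is deterministic. It has at most $J^q$ elements, since the targets lie in $[J]^q$.

### 3.1 Subproblem computation

> **Algorithm 2** (inner reweighting).
>
> **Input:** targets $c_i\ge1$. Set $\gamma=(1,\dots,1)$.
>
> While some $i$ has $\ell_i>(1+1/n)c_i$, take the least such $i$ and divide $\gamma_i$ by $1+1/n$.

**Lemma 1.** Algorithm 2 stops within $q\big(1+2n\log^+(\|A\|_F^2/\lambda)\big)$ steps. At every state of Algorithm 1:

(i) if $\gamma_i<1$, then $\Delta(2+v_i)\le\ell_i<J$;

(ii) $\operatorname{df}(\gamma)\le D-1$.

*Proof.* A step on $i$ requires $1<\ell_i\le\gamma_i\|A\|_F^2/\lambda$. This bounds the number of steps.

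Decreasing $\gamma_i$ increases $\Sigma^{-1}$. Hence a step on $i$ leaves $\ell_i>c_i$ and decreases no other leverage. So $\gamma_i<1$ implies $c_i<\ell_i<J$, which gives (i).

At termination $\ell_i-c_i\le\ell_i/(n+1)$, so $\operatorname{df}(\gamma)\le\sum_ic_i+1$. By induction $\sum_iv_i\le R$. Therefore
$$\operatorname{df}(\gamma)\le\Delta(2q+R)+q+1\le(1+\epsilon)K+4\Delta q-1=D-1.\qquad\square$$

## 4 Convergence analysis

Throughout this section, $\eta=\epsilon/20$ and $\alpha=1+5\eta$. For a word $w$, let $P_i(w)$ be the sum of $1/\ell_i$ over those draws of $i$ that were made while $\gamma_i<1$. Here $\ell_i$ and $\gamma_i$ are evaluated just before the draw.

**Lemma 2.** Every word $w$ of length $k\le N$ satisfies
$$P_i(w)\le\frac{\log J+k/R}{\Delta}\le\frac\eta\alpha .$$

*Proof.* The quantity $\log\min\{1+v_i,J\}$ starts at $0$ and never exceeds $\log J$. The addition in step 4 does not decrease it. At a draw counted in $P_i$, Lemma 1(i) shows that the addition increases it by
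$$\log\frac{2+v_i}{1+v_i}\ge\frac1{2+v_i}\ge\frac\Delta{\ell_i}.$$
Each multiplication decreases it by at most $1/R$. This proves the first inequality. The middle expression is at most $10\epsilon^{-2}\delta^{-1}\log J/\Delta=\epsilon/25\le\eta/\alpha$. $\square$

For the analysis, we attach exponential waiting times to the draws. Given $u=(u_i)_{i\in S}$ and $e$, let the index $j$ be appended to the current word at rate $\|y_j\|^2$, until the word has length $N$. The resulting draws have the law prescribed in Algorithm 1.

Fix a horizon $T>0$. Let $\tau$ be the minimum of $T$ and the time of the $N$th draw. Let $w_\tau$ be the word at time $\tau$, and let $\mathsf N$ be its length. Then
$$
\mathbb E\,\mathsf N=\mathbb E\int_0^\tau\|y\|^2\,dt. \tag{7}
$$

**Proposition 1.** Suppose that Assumption 1 holds and that $e$ is fixed. For $i\in S$, put $\rho_i=a_i/\sqrt{\gamma_i}$. Then
$$
\mathbb E\int_0^\tau 1_{\{\gamma_i<1\}}\,\rho_i\|y_i\|\,dt\ \le\ \alpha d_i\,\mathbb E P_i(w_\tau)+4\eta a_i^2T .
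$$

*Proof.* Write $d,\rho,\ell$ for $d_i,\rho_i,\ell_i$. If $d=1$, then $\gamma_i=1$ always by Lemma 1(i), and there is nothing to prove. Let $d\ge2$. Denote by $\nabla$ the spherical gradient in $u_i$, and by $\mathbb E_u$ the integral against the product uniform law.

*Step 1: the likelihood of a history.* For $k\le N$, let $\mathcal H_k$ be the set of histories $h=(j_1,t_1,\dots,j_k,t_k)$ with $0=t_0<t_1<\dots<t_k<T$. It carries counting measure on the indices and Lebesgue measure on the times.

By Remark 1, a fixed history determines all weights along it. By (5), the vector $y^{(r)}(u)$ in force after $r$ draws is then affine in $u$. We set $y^{(N)}=0$ and write $y=y^{(k)}$. For $t\in[t_k,T]$, define the tensor
$$
\Psi_{h,t}(u)=\exp\Big(-\tfrac12\sum_{r<k}(t_{r+1}-t_r)\|y^{(r)}\|^2-\tfrac12(t-t_k)\|y\|^2\Big)\ y^{(0)}_{j_1}\otimes\cdots\otimes y^{(k-1)}_{j_k}.
$$
It is smooth in $u$, and $\|\Psi_{h,t}(u)\|^2$ is the density, given $u$, of the history at time $t$. Put
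$$
Z=\mathbb E_u\|\Psi\|^2,\qquad \mathcal E=d^2Z+4\,\mathbb E_u\|\nabla\Psi\|^2 .
$$
For $k<N$, let $Z_j$ and $\mathcal E_j$ be the same quantities for $\Psi\otimes y_j$. This is the tensor just after a draw of $j$ at time $t$.

*Step 2: growth of $\mathcal E$.* We have $\dot\Psi=-\frac12\|y\|^2\Psi$. For a tangential derivative $\partial$ in $u_i$,
$$
\frac{d}{dt}\|\partial\Psi\|^2=-\|y\|^2\|\partial\Psi\|^2-2\langle y,\partial y\rangle\langle\Psi,\partial\Psi\rangle,
$$
$$
\sum_j\|\partial(\Psi\otimes y_j)\|^2=\|y\|^2\|\partial\Psi\|^2+2\langle y,\partial y\rangle\langle\Psi,\partial\Psi\rangle+\|\Psi\|^2\|\partial y\|^2 .
$$
By (5), $\|\nabla y\|^2\le\rho^2\operatorname{tr}(\Pi^2)_{ii}\le\rho^2\ell$. Adding the two identities and summing over an orthonormal tangent basis, we obtain
$$
\dot Z+\sum_jZ_j=0,\qquad \dot{\mathcal E}+\sum_j\mathcal E_j\le4\rho^2\ell Z. \tag{8}
$$

*Step 3: a lower bound on the rate of drawing $i$.* Apply Fact 1 in the variable $u_i$ to the field $y_i$, with $Q=\rho\Pi_{ii}$ and $f=\|\Psi\|^2$. We have $\operatorname{tr}Q-u_i^TQu_i\ge\rho(\ell-1)$. Since $\nabla f\perp u_i$,
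$$
\|(d-1)fu_i-\nabla f\|^2\le f\,\big(d^2f+4\|\nabla\Psi\|^2\big).
$$
The Cauchy–Schwarz inequality therefore yields
$$
\rho(\ell-1)Z\le\sqrt{Z_i\,\mathcal E}. \tag{9}
$$

*Step 4: a potential.* Let $w$ be the word of $h$, and define
$$g=2\eta-\alpha P_i(w),\qquad F=g\sqrt{Z\mathcal E}.$$
Lemma 2 gives $g\in[\eta,2\eta]$. Let $g_j$ and $F_j$ be the values just after a draw of $j$. Then $g_j=g$, except that $g_i=g-\alpha/\ell$ when $\gamma_i<1$.

If $Z=0$, then $\Psi$ vanishes identically in $u$ and $t$, and (11) below is trivial. Otherwise put $\omega=\sqrt{\mathcal E/Z}\ge d$. Differentiation and the arithmetic–geometric mean inequality give
$$
\dot F=\frac g2\Big(\omega\dot Z+\frac{\dot{\mathcal E}}\omega\Big),\qquad F_j\le\frac{g_j^2}{2g}\,\omega Z_j+\frac g{2\omega}\,\mathcal E_j .
$$
By (8), it follows that
$$
\dot F+\sum_jF_j\le\frac{2g\rho^2\ell Z}{\omega}-\frac{g^2-g_i^2}{2g}\,\omega Z_i. \tag{10}
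$$
If $\gamma_i=1$, the right side is at most $4\eta a_i^2Z$, because $\ell\le d\le\omega$.

Now let $\gamma_i<1$, so that $\ell\ge2\Delta\ge\eta^{-2}$. By (9), $\rho\sqrt Z\le\omega\sqrt{Z_i}/(\ell-1)$. Hence
$$
\frac{2g\rho^2\ell Z}\omega+\rho\sqrt{ZZ_i}\le\Big(\frac{2g\ell}{(\ell-1)^2}+\frac1{\ell-1}\Big)\omega Z_i\le\frac{1+4\eta}{(1-2\eta^2)\ell}\,\omega Z_i\le\frac{1+4.2\eta}{\ell}\,\omega Z_i .
$$
On the other hand,
$$
\frac{g^2-g_i^2}{2g}=\frac\alpha\ell-\frac{\alpha^2}{2g\ell^2}\ge\frac{\alpha-\alpha^2\eta/2}{\ell}\ge\frac{1+4.2\eta}\ell .
$$
So the right side of (10) is at most $-\rho\sqrt{ZZ_i}\le-\mathbb E_u\big[\rho\|y_i\|\,\|\Psi\|^2\big]$. In both cases,
$$
\dot F+\sum_jF_j\le\mathbb E_u\Big[\big(4\eta a_i^2-1_{\{\gamma_i<1\}}\rho\|y_i\|\big)\|\Psi\|^2\Big]. \tag{11}
$$

*Step 5: summation.* Let $I_k=\int_{\mathcal H_k}F(h,t_k)\,dh$ and $I_k'=\int_{\mathcal H_k}F(h,T)\,dh$. Then $I_0=2\eta d$ and $I_N'=I_N$. Integrating the left side of (11) over $t\in[t_k,T]$ and $h\in\mathcal H_k$ gives $I_k'-I_k+I_{k+1}$. Summing over $k<N$, we find
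$$
\sum_{k\le N}I_k'-2\eta d\le4\eta a_i^2T-\mathbb E\int_0^\tau1_{\{\gamma_i<1\}}\rho\|y_i\|\,dt .
$$
Finally, $F\ge gdZ$ gives $\sum_{k\le N}I_k'\ge d\big(2\eta-\alpha\,\mathbb EP_i(w_\tau)\big)$. $\square$

**Proposition 2.** Suppose that Assumption 1 holds, that $e$ is independent of $u$, and that $\mathbb E\|e\|^2<\infty$. Let $X(\gamma)\ge0$ and $Y\ge0$ be functions of $(u,e)$ such that $\mathbb EY<\infty$ and $G(\gamma)\ge X(\gamma)-Y$ for all $\gamma\in\mathcal W$. Then there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\delta$ and
$$
\mathbb E\Big[\min_{k<N}\Big(X(\gamma^k)+\frac{\epsilon\lambda}4\|y^k\|^2\Big);\Omega\Big]\le(1+\epsilon)\Theta,\qquad \Theta:=\mathbb EY+\frac{3\lambda M^2}\epsilon .
$$

*Proof.* We have $\|\xi_i\|\le(1+\|\mu_i\|/a_i)\rho_i$. Apply Proposition 1 conditionally on $e$, multiply by $1+\|\mu_i\|/a_i$, and sum over $S$. With Lemma 2, this gives
$$
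\mathbb E\int_0^\tau\sum_{i:\gamma_i<1}\langle y_i,\xi_i\rangle\,dt\le\frac{\alpha K}\Delta\Big(\log J+\frac{\mathbb E\,\mathsf N}R\Big)+\frac\epsilon5M^2T .
$$
Here $\alpha K/\Delta\le\alpha R/(1+\epsilon)\le(1-3\epsilon/8)R$. The remaining groups satisfy
$$
\sum_{i:\gamma_i=1}\langle y_i,\xi_i\rangle\le M\|y\|\le\frac\epsilon8\|y\|^2+\frac2\epsilon M^2 .
$$
Combining these bounds with (6) and (7), we obtain
$$
\mathbb E\int_0^\tau\Big(G+\frac{\epsilon\lambda}4\|y\|^2\Big)dt\le\lambda R\log J+\frac{3\lambda M^2}\epsilon T .
$$
Choose $T=\lambda R\log J/(\epsilon\Theta)$. Since $G\ge X-Y$,
$$
\mathbb E\int_0^\tau\Big(X+\frac{\epsilon\lambda}4\|y\|^2\Big)dt\le(1+\epsilon)\Theta T. \tag{12}
$$
Dropping $X$ and using (7) gives $\mathbb E\,\mathsf N\le8\epsilon^{-2}R\log J\le\delta N$. So $\Omega=\{\mathsf N<N\}$ has probability at least $1-\delta$. On $\Omega$ we have $\tau=T$, and the integral in (12) is at least $T$ times the minimum in the statement. $\square$

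The event $\Omega$ may depend on the auxiliary waiting times. The algorithm uses neither these times nor $T$.

**Theorem 1.** Suppose that Assumption 1 holds. Algorithm 1 has cost polynomial in $m,n,K,1/\epsilon,1/\delta,\log J$ and $\log^+(\|A\|_F^2/\lambda)$, and $\operatorname{df}(\hat\gamma)\le D-1$. In each case below, the bound holds for some event $\Omega$ of probability at least $1-\delta$.

(i) If $e$ is any fixed vector and the input is $\sigma=0$, then
$$
\mathbb E\Big[\|A\hat x-b\|^2+\frac{\epsilon\lambda}4\|\hat y\|^2;\ \Omega\Big]\le(1+\epsilon)\|e\|^2+\frac{9\lambda M^2}\epsilon .
$$

(ii) If $e\sim N(0,\sigma^2I)$ is independent of $u$, then
$$
\mathbb E\big[\|A(\hat x-\bar x)\|^2;\ \Omega\big]\le(1+2\epsilon)\sigma^2D+\frac{9\lambda M^2}\epsilon .
$$

*Proof.* The cost and the bound on $\operatorname{df}$ follow from Lemma 1.

(i) We have $2G=\|Ax-b\|^2+\|A(x-\bar x)\|^2-\|e\|^2$. Apply Proposition 2 with $X=\frac12\|Ax-b\|^2$ and $Y=\frac12\|e\|^2$, and note that $\mathrm{Cr}_k\le2\big(X(\gamma^k)+\frac{\epsilon\lambda}4\|y^k\|^2\big)$.

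(ii) Put $p=A(x(\gamma)-\bar x)$. Lemma 3 in the Appendix provides $\zeta\ge0$ with $\mathbb E\zeta\le2\eta D$ such that
$$
|\langle e,p\rangle-\sigma^2\operatorname{df}(\gamma)|\le\eta\|p\|^2+\sigma^2\zeta\qquad(\gamma\in\mathcal W). \tag{13}
$$
Thus $G=\|p\|^2-\langle e,p\rangle\ge(1-\eta)\|p\|^2-\sigma^2(D+\zeta)$. Let $V_k=\|p^k\|^2+\frac{\epsilon\lambda}4\|y^k\|^2$. Proposition 2 gives
$$
(1-\eta)\,\mathbb E[\min_kV_k;\Omega]\le(1+\epsilon)\big((1+2\eta)\sigma^2D+3\lambda M^2/\epsilon\big).
$$
By (13), $|\mathrm{Cr}_k-\|e\|^2-V_k|\le2\eta V_k+2\sigma^2\zeta$. Hence the value $\hat V$ at the output satisfies
$$(1-2\eta)\hat V\le(1+2\eta)\min_kV_k+4\sigma^2\zeta .$$
In the resulting bound on $\mathbb E[\hat V;\Omega]$, the coefficient of $\lambda M^2/\epsilon$ is below $9$. The coefficient of $\sigma^2D$ is
$$
\frac{(1+2\eta)^2(1+\epsilon)}{(1-\eta)(1-2\eta)}+\frac{8\eta}{1-2\eta}.
$$
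This is convex in $\epsilon$, equals $1$ at $\epsilon=0$, and is below $2$ at $\epsilon=\frac12$. It is therefore at most $1+2\epsilon$. $\square$

Since the cost is polynomial in $\log(1/\lambda)$, the terms containing $\lambda$ can be made exponentially small.

## 5 Exact and stable recovery

### 5.1 Noiseless measurements

Let $e=0$. For $r=1,2,\dots$, run Algorithm 1 with $\sigma=0$ and $\lambda=4^{-r}\|A\|_F^2$. After each run, test the at most $q+1$ families of the form $\mathcal T=\{i:\hat\gamma_i\ge t\}$. Stop as soon as one satisfies
$$
\operatorname{rank}A_{\mathcal T}\le D,\qquad b\in\operatorname{range}A_{\mathcal T}. \tag{14}
$$
Let $\nu$ be the least nonzero singular value of any $A_{\mathcal T}$, $\mathcal T\subseteq[q]$. Put $\kappa=\|A\|/\nu$ and $a_{\min}=\min_{i\in S}a_i$. The procedure does not need these numbers. For rational $A$, $\log\kappa$ is polynomial in the bit size of $A$.

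**Theorem 2.** Suppose that Assumption 1 holds, that $e=0$, and that $d_i\ge3$ for $i\in S$. With probability at least $1-2\delta$, the procedure stops at some
$$r=O\Big(q+\log\frac{mJ\kappa M}{\epsilon\delta a_{\min}}\Big),$$
and the following statements hold.

(i) $\operatorname{range}A_S\subseteq\operatorname{range}A_{\mathcal T}$.

(ii) If every family of groups of total size at most $D+J$ has linearly independent columns, then $\bar x$ is the unique solution of $Ax=b$ supported on $\mathcal T$.

*Proof.* Call $\mathcal T$ *deficient* if $\operatorname{range}A_i\not\subseteq\operatorname{range}A_{\mathcal T}$ for some $i\in S$. For such a pair, choose a unit vector $z\in\operatorname{range}A_{\mathcal T\cup\{i\}}$ orthogonal to $\operatorname{range}A_{\mathcal T}$. Then
$$\|A_i^Tz\|=\|A_{\mathcal T\cup\{i\}}^Tz\|\ge\nu,\qquad \operatorname{dist}(b,\operatorname{range}A_{\mathcal T})\ge|\langle z,b\rangle| .$$
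Since $d_i\ge3$, a coordinate of $u_i$ has density at most $\sqrt J$. So $\langle z,b\rangle$ has density at most $\sqrt J/(\nu a_{\min})$. Almost surely no deficient family satisfies (14), which gives (i) upon stopping. By a union bound, with probability at least $1-\delta/2$ every deficient family satisfies
$$
\operatorname{dist}(b,\operatorname{range}A_{\mathcal T})>\frac{\delta\nu a_{\min}}{2^{q+2}\sqrt J}. \tag{15}
$$

Now consider the run with a fixed $\lambda$, and put $W^2=72M^2/(\epsilon^2\delta)$. By Theorem 1(i) and Markov's inequality, with probability at least $1-3\delta/2$ we have $\|A\hat x-b\|\le\sqrt\lambda\,W$ and $\|\hat y\|\le W$.

Take $\mathcal T=\{i:\hat\gamma_i\ge m\lambda/\nu^2\}$. By (3),
$$\operatorname{df}(\hat\gamma)\ge\frac m{m+1}\operatorname{rank}A_{\mathcal T}>\operatorname{rank}A_{\mathcal T}-1,$$
so $\operatorname{rank}A_{\mathcal T}\le D$. Moreover $\|\hat x_{\mathcal T^c}\|\le\sqrt{m\lambda}\,W/\nu$, whence
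$$
\operatorname{dist}(b,\operatorname{range}A_{\mathcal T})\le2\sqrt{m\lambda}\,\kappa W .
$$
For a deterministic $r$ of the stated order, this is below the bound in (15). Then $\mathcal T$ is not deficient, so it satisfies (14). The procedure therefore stops by that run.

For (ii), the family $\mathcal T\cup S$ has rank at most $D$ by (i). If its total size exceeded $D$, it would contain a subfamily of total size in $(D,D+J]$, which would have rank greater than $D$. Hence its total size is at most $D$, and $A_{\mathcal T\cup S}$ is injective. A solution supported on $\mathcal T$ exists by (14), and it must equal $\bar x$. $\square$

If $\mu_i=0$ and all groups have size $J$, then $q\log J=n(\log J)/J$. Taking $\epsilon=\theta/2$ with $\theta\in(0,1]$ gives $D\le K+\theta n$ once $J$ exceeds a constant depending only on $\theta$ and $\delta$. This is the full spark statement in the introduction.

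**Remark 2.** The guarantee of part (i) for *all* directions would solve an NP-hard problem. Given a rational system $A_0x=b_0$ with an $s$-sparse solution, take $A=A_0\otimes I_J$, $b=b_0\otimes(1,0,\dots,0)^T$ and $K=sJ$. For $\epsilon=\delta=\frac18$ and $J$ polynomial in $q$, we have $D\le2sJ$. A family satisfying (14) then yields a $2s$-sparse solution of $A_0x=b_0$. Approximating the sparsest solution within any constant factor is NP-hard [1].

### 5.2 Heavy-tailed noise

To handle outliers we also assign weights to the residuals. Let $e$ be any fixed vector, and suppose that a positive bound $L\ge\|e\|_1$ is known. Choose a divisor $B\le J$ of $m$ and a number $K'>0$.

Split the rows into $m/B$ blocks of size $B$. Add to each block of $b$ an independent uniform vector of length $a=2BL/K'$, and call the result $b'$. Run Algorithm 1 on $([A\ \ I],b')$ with $\epsilon=\frac12$, $\sigma=0$ and $K+K'$ in place of $K$, treating the row blocks as additional groups. Write its output as $(\hat x,\hat o)$. The bound (2) becomes
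$$D'=\tfrac32(K+K')+8000\,\delta^{-1}(q+m/B)\log J .$$

**Theorem 3.** Suppose that Assumption 1 holds and that $\|A\|\le1$. Suppose that, for a known $\nu>0$,
$$\|(Az)_{\mathcal I}\|\ge\nu\|z\|$$
whenever $z$ is supported on groups of total size at most $3D'+J$ and $\mathcal I$ omits at most $3D'$ rows. Let $\tilde x$ be the restriction of $\hat x$ to $\mathcal T=\{i\le q:\hat\gamma_i\ge\lambda/\nu^2\}$. Then, with probability at least $1-2\delta$,
$$
\|\tilde x-\bar x\|\le\frac{8W}{\nu^2},\qquad W^2:=\frac1\delta\Big(\frac{24\,mBL^2}{K'^2}+18\lambda(M^2+4L^2)\Big).
$$

*Proof.* Let $O$ be the set of row blocks $l$ with $\|e_l\|>a$. Write $b'=A\bar x+o+e'$, where $o$ is supported on $O$ and $e'$ on its complement. Then
$$
\sum_{l\in O}B\Big(1+\frac{\|e_l\|}a\Big)\le K',\qquad\sum_{l\in O}(a+\|e_l\|)^2\le4L^2,\qquad\|e'\|^2\le\frac{16\,mBL^2}{K'^2}.
$$
So $(\bar x,o)$ satisfies Assumption 1 for $[A\ \ I]$, and $e'$ is independent of its directions. Conditionally on $e'$, Theorem 1(i) and Markov's inequality give, with probability at least $1-2\delta$,
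$$
\|A\hat x+\hat o-b'\|^2+\tfrac\lambda8\|\hat y\|^2\le W^2 .
$$

If $\mathcal T$ had total size above $2D'$, it would contain a subfamily of total size in $(2D',2D'+J]$. Then (3) would give more than $D'$ degrees of freedom, which is impossible. Likewise, the row blocks of weight at least $\lambda$ contain at most $2D'$ rows.

Let $\mathcal I$ omit these rows and the at most $K'\le D'$ rows of $O$. On $\mathcal I$,
$$
A(\tilde x-\bar x)=(A\hat x+\hat o-b')+e'-\hat o-A\hat x_{\mathcal T^c}.
$$
Restricted to $\mathcal I$, the four terms have norms at most $W$, $W$, $\sqrt8W$ and $\sqrt8W/\nu$. Since $\nu\le1$, their sum has norm at most $8W/\nu$. The vector $\tilde x-\bar x$ is supported on groups of total size at most $3D'$, so the hypothesis on $A$ completes the proof. $\square$

Fix $\delta$, take $K'$ to be a small multiple of $m$, take $B$ to be a large multiple of $\log J$, and let $\lambda$ be small. The error is then $O\big(\nu^{-2}\sqrt{\log J}\,L/\sqrt m\big)$.

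For independent Cauchy entries of scale $\varsigma$, one may take $L=\varsigma m\log m$ with probability tending to one. The effective noise level is thus $\varsigma\sqrt m$ up to logarithmic factors, whereas $\|e\|$ is of order $\varsigma m$.

## 6 Conclusion

For long groups with random directions, reweighting recovers group sparse signals near the counting limit under a spark condition alone. In the noiseless problem, the conditioning of the matrix affects only the running time, and only through its logarithm.

The results have clear limits. The overhead $q\log J$ is negligible only when it is small compared with $K$, and the constants are large, so the groups of size two used in [15] are not covered. The algorithm differs from that of [15] and does not minimize (1). We have not tested it numerically.

## Appendix

**Lemma 3.** In the setting of Theorem 1(ii), there is a function $\zeta\ge0$ of $(u,e)$ with $\mathbb E\zeta\le2\eta D$ for which (13) holds.

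*Proof.* We may assume $\sigma>0$. Condition on $u$ and write $e=\sigma z$. For $\gamma\in\mathcal W$, put $H=I-\lambda\Sigma^{-1}$ and $\beta=(I-H)A\bar x$. Then $0\preceq H\preceq I$, $\operatorname{tr}H=\operatorname{df}(\gamma)\le D$ and $p=He-\beta$.

Let $t\ge0$ be the least number such that, for all $\gamma\in\mathcal W$,
$$
|z^THz-\operatorname{tr}H|\le2\sqrt{Dt}+2t,\qquad\max\{|\langle z,\beta\rangle|,|\langle z,H\beta\rangle|\}\le\sqrt{2t}\,\|\beta\| .
$$
For fixed $\gamma$ and a fixed value $s$ of $t$, the first inequality fails with probability at most $2e^{-s}$ by [12, Lemma 1]. The second fails with probability at most $4e^{-s}$ by the Gaussian tail bound. Hence $\mathbb P(t>s)\le6J^qe^{-s}$, and $\mathbb Et\le4q\log J$.

From $\|\beta\|^2=\langle\beta,He-p\rangle$ we get $\|\beta\|\le\sigma\sqrt{2t}+\|p\|$. Therefore
$$
|\langle e,p\rangle-\sigma^2\operatorname{tr}H|\le\sigma^2\big(2\sqrt{Dt}+4t\big)+\sigma\sqrt{2t}\,\|p\|\le\eta\|p\|^2+\sigma^2\big(\eta D+2t/\eta\big).
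$$
Take $\zeta=\eta D+2t/\eta$. Since $\epsilon\delta\le\frac14$, (2) gives $D\ge8\eta^{-2}q\log J$, and so $\mathbb E\zeta\le2\eta D$. $\square$
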